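# Logarithmic power of data in quantum machine learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data can let a classical computer predict a quantum model that it cannot simulate. Since data acts like polynomially long advice, general proofs of quantum advantage in learning have assumed that quantum computation stays hard even with such advice. We show that the relevant amount of advice is logarithmic. Call quantum computation *guessable* if an efficient classical algorithm without data can output the answers to any batch of quantum computations, all at once, with inverse-polynomial probability. Assuming pseudorandom functions with exponential classical security, we prove that a superpolynomial quantum prediction advantage on classical data exists if and only if quantum computation is not guessable. For samplable input distributions, all quantum models are classically learnable exactly when they are all computable on average from logarithmic advice. This happens exactly when every quantum kernel has polynomial geometric difference from a classical kernel. The proofs turn any hard-to-guess table of quantum expectation values into a hard data set using only classical post-processing. For worst-case prediction, we prove a corresponding collapse with no assumption.

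## Introduction

A function can be hard to compute and still be easy to predict from examples. Huang et al. [1] made this observation central to quantum machine learning (ML). They introduced the class BPP/samp of problems solvable with labeled samples and placed it between BPP and P/poly. They also proposed the geometric difference between kernels as a test for quantum advantage, and conjectured that quantum computers could engineer data sets that are hard for classical learners. Their work leaves a basic question open. How hard must quantum computation be before data can no longer substitute for it?

Known sufficient conditions are of two kinds. The first uses number-theoretic problems, for which a classical computer can generate labeled examples by itself [2, 3]. The second applies to general quantum computations. It treats the training set as arbitrary advice and assumes BQP ⊄ P/poly or an average-case version of this [4–7]. Pérez-Guijarro [8] proved BPP/samp ≠ P/poly and gave necessary and sufficient conditions for learning separations, stated in terms of the sample classes themselves. Marshall et al. [9] determined when advice produced by a quantum computer is useful. Oliveira [10] obtained an unconditional separation using quantum examples, at a superpolynomially small advantage over chance. None of these works characterizes prediction advantage by a statement about classical simulation without data.

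In this work, we give such a characterization under a generic classical cryptographic assumption. Either some quantum learner has a superpolynomial prediction advantage, or all but $O(\log n)$ bits of the answer to any batch of quantum computations are already available classically. In the second case, classical learners match every quantum learner to any fixed accuracy with only logarithmically many extra examples.

We then turn to the setting of Ref. [1], where the quantum model and the input distribution are fixed. There the corresponding condition is simulation with logarithmic advice. We also show that the geometric test is complete for the class of all quantum models: if classical algorithms of any kind learn them all, then classical kernel methods do. Finally, we treat BPP/samp itself.

Learnability is known to imply a collapse for self-reducible classes such as PSPACE, where answers on small instances generate training data for larger ones [11]. No such self-reduction is known for BQP, and our proof needs none. It uses a learner to distinguish pseudorandom functions from random ones [12], and extractors as codes that can be decoded from a distinguisher [13, 14]. It also uses shifted rounding [15] and pruned prefix search [16]. Guessability is a randomized form of enumerability [17]. These tools are known; the reduction built from them and the resulting equivalences are our contribution.

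## Results

### A. Setup and motivating example

Algorithms are uniform unless we call them circuits, and *efficient* means randomized polynomial time. The accuracy parameters $\epsilon,\eta,\lambda$ are reciprocals of integers at least 2, given in unary. We ignore exponentially small errors caused by finite-precision arithmetic and sampling.

For a quantum circuit $z$, let $\langle z\rangle$ be the expectation of Pauli $Z$ on its output qubit. A *quantum model* is a function $f(x)=\langle z(x)\rangle$, where $z(x)$ is computed from the bit string $x$ in polynomial time. The mean of any efficient quantum algorithm with output in $[-1,1]$ has this form. A label for $x$ is a measurement outcome $y\in\{\pm1\}$ with mean $f(x)$.

A learner receives independent labeled examples and a fresh input $x$, and predicts $h(x)\in[-1,1]$. Its *risk* is $\mathbb E(h(x)-y)^2$, averaged over all randomness. Always predicting zero gives risk 1.

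A *batch* is a list of circuits $z_1,\dots,z_m$ together with an accuracy $\eta$. Its *size* is the total description length plus $1/\eta$. A *solution* is a list $b_1,\dots,b_m$ with $|b_i-\langle z_i\rangle|\le\eta$ for all $i$.

**Definition 1.** Quantum computation is *guessable* if an efficient classical algorithm outputs a solution of every batch of size $n$ with probability at least $1/\mathrm{poly}(n)$.

Blind guessing succeeds with probability exponentially small in $m$. Under guessability, polynomially many classical guesses contain a solution, and $O(\log n)$ bits suffice to name it. Guessability follows from PromiseBQP = PromiseBPP. It implies that factoring is classically easy, because a guessed factor can be checked.

For motivation, consider the amplitude-encoding example of Ref. [1],
$$f(x)=\sum_{k,l=1}^{p}B_{kl}\,x_kx_l,\qquad B_{kl}=\langle k|U^\dagger OU|l\rangle .$$
The table $B$ may be hard to compute, but the labels supply linear equations in its entries, so $f$ is easy to learn. For polynomial $p$ the table fits in an advice string. Hence no argument based on hardness against P/poly can obtain an advantage from it.

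Suppose instead that the entries of $B$ determine the key of a cipher, and that the cipher produces the labels. The quantum device performs the same experiments, but the labels no longer appear to reveal $B$. The difficulty is that $B$ is a fixed string with a public description, and a cipher guarantees nothing about any particular key. We use the fact that a learner can succeed on only a small set of keys. We derive many short keys from $B$, in such a way that only polynomially many tables have all their keys in this set.

**Assumption 1.** There are $\delta>0$ and functions $P_u:\{0,1\}^\kappa\to\{\pm1\}$, indexed by $u\in\{0,1\}^\kappa$ and computable in time $\mathrm{poly}(\kappa)$, with the following property. For all large $\kappa$, no classical oracle circuit of size $2^{\delta\kappa}$ distinguishes $P_u$, for uniform $u$, from a uniformly random function with advantage $2^{-\delta\kappa}$.

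This follows from any exponentially secure length-doubling pseudorandom generator [12]. It makes no reference to quantum computation.

### B. Engineering hard data sets

Fix a batch of size $n$ and a key length $\kappa$. We construct data sets in three steps.

1. **Round.** For a shift $s\in\{0,\dots,m\}$, round each $\langle z_i\rangle$ down to the grid $\eta\,(\mathbb Z+\frac{s}{m+1})$. Record the results in a table $a\in\{0,1\}^L$, where $L=m\lceil\log_2(2/\eta+2)\rceil$. Call $s$ *good* if every $\langle z_i\rangle$ is at least $\eta/(2m+2)$ away from the grid.

2. **Derive keys.** Let $\mathrm{Ext}:\{0,1\}^{L+2\kappa}\times[J]\to\{0,1\}^\kappa$ be the extractor of Lemma 2 in Appendix A, with $J=\mathrm{poly}(L+\kappa)$. Shorter arguments are padded with zeros. For $\tau=(s,i,j)$ with $i\in[L]$ and $j\in[J]$, set
$$u_\tau=\mathrm{Ext}(a_1\cdots a_i,\;j).$$

3. **Label.** Data set $\tau$ has uniform inputs $v\in\{0,1\}^\kappa$ and labels $P_{u_\tau}(v)$.

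A good shift always exists. For a good shift, a quantum device recovers $a$ with probability at least $1-2^{-n}$ by running the circuits of the batch polynomially many times. It then predicts the labels with risk at most $4\cdot2^{-n}$.

Our central result shows that a classical learner that does slightly better than chance on these data sets already contains the table, up to $O(\kappa)$ bits.

**Theorem 1 (Extraction).** *Under Assumption 1, there are a constant $c$ and a randomized classical algorithm $\mathcal B$ with the following property. Take any batch of size $n$, and integers $\kappa,T$ with $T\ge n+\kappa$ and $\kappa\ge c\log_2T$. Let $A$ be a randomized Boolean circuit of size at most $T$ that receives $\tau$, labeled examples and a test input. Suppose that $A$ has risk at most $1-1/T$ on every data set $\tau$ with a good shift.*

*Then $\mathcal B$, given only $A$ and the numbers $m,\eta,\kappa,T$, runs in time $2^{O(\kappa)}$ and outputs a solution of the batch with probability at least $2^{-3\kappa}$.*

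The circuit $A$ may depend on the batch, and $\mathcal B$ receives no quantum data. For an efficient learner we can take $\kappa=O(\log n)$, which gives the following.

**Corollary 1.** *Suppose Assumption 1 holds, and take a family of batches that no efficient classical algorithm solves with inverse-polynomial probability. Fix any efficient classical learner and any polynomial $p$. For infinitely many batches in the family, some engineered data set with a good shift and $\kappa=O(\log n)$ gives the learner risk greater than $1-1/p(n)$. This holds even if the learner is told the batch and $\tau$.*

Both proofs are in Appendix A. The family may contain just one batch of each size, such as the table $B$ above or a table of correlation functions of a fixed spin model.

Corollary 1 provides data sets of the kind conjectured in Ref. [1], although by a different procedure from the eigenvector construction proposed there. The quantum device runs only the original circuits. The hardness holds against learners of every architecture, and the key $u_\tau$ is a short certificate from which a classical computer can check every label.

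### C. Characterizing quantum prediction advantage

We now allow an arbitrary distribution of examples on $\{0,1\}^n\times\{\pm1\}$. Write $R_Q(N)$ and $R_C(N)$ for the risks of a quantum and a classical learner with $N$ examples.

**Theorem 2.** *Under Assumption 1, the following are equivalent.*

*(a) For every efficient quantum learner $Q$ using polynomially many examples, there are an efficient classical learner $C$ using polynomially many examples and a polynomial $p$ with the following property. On every distribution where $Q$ has risk at most $0.1$, $C$ has risk at most $1-1/p(n)$.*

*(b) Quantum computation is guessable.*

*(c) For every efficient quantum learner $Q$, there is an efficient classical learner $C$ such that, for every distribution, every $N$ and every $t\ge2$,*
$$R_C(N+t)\le R_Q(N)+O\!\left(\frac{\log(n+N+t)}{t}\right).$$

The proof is in Appendix B. Statement (a) asks only that classical learners beat chance where quantum learners are accurate. Statement (c) asks that they match quantum learners on all tasks, including noisy ones, with almost the same amount of data. The theorem rules out every situation between the two.

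The implication (b) ⇒ (c) does not use Assumption 1. Together with Schapire's theorem that efficiently predictable functions have small circuits [18], it shows that guessability implies BQP ⊆ P/poly. Thus hardness of factoring and BQP ⊄ P/poly are both special cases of non-guessability. Under Assumption 1, no weaker hypothesis on quantum computation can yield an advantage.

### D. Fixed distributions and the geometric difference

In Theorem 2, the distribution may carry a hard instance chosen in the worst case. We now remove this freedom. A *data source* is a sequence of distributions $\mathcal D_n$ sampled classically in time $\mathrm{poly}(n)$. A model $f$ is *learnable* on $\mathcal D$ if a classical learner running in time $\mathrm{poly}(n/\epsilon)$ achieves $\mathbb E(h(x)-f(x))^2\le\epsilon$ for all $n$ and $\epsilon$. This is the real-valued form of the class HeurBPP/samp [4].

A *quantum kernel* is a positive semidefinite kernel with values in $[-1,1]$ that a quantum computer can estimate efficiently to any inverse-polynomial error. Fidelity kernels and Gaussian projected quantum kernels are examples. A *classical kernel* has the form
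$$k^{\mathrm C}(x,x')=\mathbb E_r[\phi(x,r)\phi(x',r)],$$
where $r$ is a random string and $\phi\in[-1,1]$ is computable in polynomial time.

Let $K_{\mathrm Q}$ and $K_{\mathrm C}$ be the corresponding integral operators on $L^2(\mathcal D_n)$. We use the regularized geometric difference
$$g_\lambda=\inf\{g\ge0:\;K_{\mathrm Q}\preceq g^2K_{\mathrm C}+\lambda I\}.$$
For $\lambda=0$ and invertible $K_{\mathrm C}$, this is $\|\sqrt{K_{\mathrm Q}}K_{\mathrm C}^{-1}\sqrt{K_{\mathrm Q}}\|_\infty^{1/2}$, the population form of the quantity in Ref. [1].

**Theorem 3.** *Under Assumption 1, the following are equivalent.*

*(i) Every quantum model is learnable on every data source.*

*(ii) For every quantum model $f$ and data source $\mathcal D$, there is a deterministic algorithm $H$, running in time $\mathrm{poly}(n/\epsilon)$ without data, with the following property. For all $n$ and $\epsilon$, some advice string $\alpha$ of length $O(\log(n/\epsilon))$ gives*
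$$\mathbb E_{x\sim\mathcal D_n}(H_\alpha(x)-f(x))^2\le\epsilon .$$

*(iii) Every quantum model is learnable on every data source from $O(\log(n/\epsilon)/\epsilon)$ examples.*

*(iv) For every quantum kernel and data source, there is a classical kernel with $g_\lambda\le\mathrm{poly}(n/\lambda)$. Its features may depend on $n$ and $\lambda$, and are computable in time $\mathrm{poly}(n/\lambda)$.*

The proof is in Appendix C. Suppose that data does more for even one quantum model than logarithmic advice can do. Then (ii) fails, so some other quantum model cannot be learned classically. In this sense, a strong example of the power of data is itself evidence of quantum advantage.

Each statement concerns all quantum models at once. We do not claim these equivalences for an individual model.

### E. Worst-case prediction

A language is in BPP/samp [1] if an efficient classical machine decides every $x\in\{0,1\}^n$ with probability at least $2/3$, given polynomially many labeled examples from some data source supported on $\{0,1\}^n$. We say that a quantum model is in BPP/samp if such a machine estimates every $f(x)$ to within $1/10$ with probability at least $2/3$. Here the collapse needs no cryptography, and a hash function removes the remaining advice.

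**Assumption 2.** There are $\delta>0$ and polynomial-time functions $\mathrm{Hash}_\kappa:\{0,1\}^{2\kappa}\to\{0,1\}^\kappa$ with the following property. For every uniform classical algorithm running in time $2^{\delta\kappa}$ and all large $\kappa$, the probability of finding a collision is less than $2^{-\delta\kappa}$.

This is exponential collision resistance for a keyless hash function; see Ref. [19] for a discussion of keyless hashing.

**Theorem 4.**

*(a) Unconditionally, if every quantum model is in BPP/samp, then quantum computation is guessable.*

*(b) Under Assumption 2, BQP ⊆ BPP/samp if and only if BQP = BPP.*

The proof is in Appendix D. Ref. [1] expected that some quantum computations remain beyond classical algorithms with data. Under Assumption 2, part (b) identifies this expectation with BQP ≠ BPP.

## Discussion

Data can be worth polynomially many bits of advice for a particular quantum model. Under Assumption 1, it can replace quantum computation in general only if logarithmically many bits can. The condition for a prediction advantage is therefore close to ordinary hardness of simulation. Even a polynomial-size table of expectation values can supply it.

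The hard data sets are engineered, and the results do not locate an advantage on naturally occurring data. The logarithmic bound in Theorem 1 also relies on exponential security. Appendix A explains why exponential hardness of learning is needed there, and what ordinary one-way functions give.

We leave open whether guessability implies PromiseBQP = PromiseBPP. Under Assumption 1, a positive answer would make quantum advantage in supervised learning equivalent to quantum advantage in computation.

## Appendix A: Proof of the extraction theorem

We first justify the rounding step and state the property of extractors that we need. We then use the learner to list a small set of keys, and recover the table from this set.

### 1. Rounding and extractors

**Lemma 1.** *Every batch has a good shift. For a good shift, $\mathrm{poly}(n)$ runs of the circuits determine the table $a$ with probability at least $1-2^{-n}$. The pair $(s,a)$ determines a solution.*

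*Proof.* Let $\gamma=\eta/(2m+2)$. Distinct grids are at distance at least $2\gamma$, so each $\langle z_i\rangle$ is closer than $\gamma$ to at most one of them. There are $m$ values and $m+1$ grids, so some shift is good.

For a good shift, estimates with error at most $\gamma/2$ round to the correct table. By Hoeffding's inequality, polynomially many runs give such estimates with the stated probability. Finally, rounding changes each value by less than $\eta$. ∎

Theorem 1.5 of Ref. [14], applied with min-entropy $2\kappa$ and error $1/4$, gives a polynomial-time map
$$\mathrm{Ext}:\{0,1\}^{L+2\kappa}\times[J]\to\{0,1\}^\kappa,\qquad J\le(L+2\kappa)^{O(1)}.$$
For every random variable $X$ of min-entropy at least $2\kappa$ and an independent uniform $j$, the output $\mathrm{Ext}(X,j)$ is within total variation distance $1/4$ of uniform. The exponent in the bound on $J$ is an absolute constant.

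**Lemma 2.** *If $W\subseteq\{0,1\}^\kappa$ and $|W|\le2^{\kappa-1}$, then fewer than $4^\kappa$ strings $b\in\{0,1\}^{L+2\kappa}$ satisfy $\mathrm{Ext}(b,j)\in W$ for all $j$.*

*Proof.* Otherwise the uniform distribution on these strings has min-entropy at least $2\kappa$. Its image lies in $W$ with probability 1, while the extractor property allows at most $1/2+1/4$. ∎

### 2. Listing the keys on which the learner succeeds

For each $\tau$, define a test with oracle access to a function $G:\{0,1\}^\kappa\to\{\pm1\}$. The test performs $R=32T^2\kappa$ trials. Each trial draws fresh uniform training and test inputs, labels them with $G$, runs $A$ with index $\tau$, and records the squared loss. The test accepts if the average loss is at most $1-1/(2T)$. It is a randomized oracle circuit of size $T^{O(1)}$ that makes at most $RT$ queries.

Losses lie in $[0,4]$. For independent trials, Hoeffding's inequality bounds the probability of a one-sided deviation of $1/(2T)$ by $\exp(-R/(32T^2))\le2^{-\kappa}$.

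Suppose that $G=P_{u_\tau}$ and that the shift is good. The expected loss is at most $1-1/T$, so the test accepts with probability at least $1-2^{-\kappa}$.

Suppose instead that $G$ is a uniformly random function. Unless two queried inputs coincide, the experiment agrees with one in which all labels are independent uniform signs. In that experiment the trials are independent and have expected loss at least 1. The test therefore accepts with probability at most $(1+R^2T^2)2^{-\kappa}$.

Since $2^\kappa\ge T^c$, the test has size at most $2^{\delta\kappa}$ when $c$ is large enough. By Assumption 1, it accepts $P_u$ for uniform $u$ with probability at most
$$\beta=(1+R^2T^2)\,2^{-\kappa}+2^{-\delta\kappa}.$$
Because $LJ\le T^{O(1)}$, we can also choose $c$ so that $LJ\beta\le1/8$ and $2(m+1)\le2^\kappa$.

The algorithm $\mathcal B$ chooses a shift $s$ uniformly. It runs the test for $(s,i,j)$ on $P_u$, for all $i,j$ and all $2^\kappa$ keys $u$. Let $W$ be the set of keys accepted at least once.

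We have $\mathbb E|W|\le2^\kappa/8$, so $|W|\le2^{\kappa-1}$ with probability at least $3/4$ by Markov's inequality. If $s$ is good, then $W$ contains every $u_{(s,i,j)}$ except with probability $LJ2^{-\kappa}\le1/8$. Hence, with probability at least $1/(2m+2)$, the shift is good, $|W|\le2^{\kappa-1}$, and $W$ contains all these keys. The algorithm aborts if $|W|>2^{\kappa-1}$.

### 3. Recovering the table

Let $\Lambda_0$ contain only the empty string. For $i=1,\dots,L$, compute
$$\Lambda_i=\{b\in\Lambda_{i-1}\times\{0,1\}:\ \mathrm{Ext}(b,j)\in W\text{ for all }j\in[J]\}.$$
Distinct strings of length $i$ remain distinct after padding. Lemma 2 therefore gives $|\Lambda_i|<4^\kappa$, and the whole computation takes time $2^{O(\kappa)}$.

On the event above, $\mathrm{Ext}(a_1\cdots a_i,j)=u_{(s,i,j)}\in W$ for all $i$ and $j$. By induction, $a_1\cdots a_i\in\Lambda_i$. The algorithm chooses a uniform element of $\Lambda_L$ and outputs the corresponding grid points. It finds a solution with probability at least
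$$\frac{4^{-\kappa}}{2m+2}\ge2^{-3\kappa}.$$
This proves Theorem 1. ∎

*Proof of Corollary 1.* Choose a polynomial $T\ge\max(2n,p(n))$ that bounds the circuit size of the learner for all $\kappa\le n$. Set $\kappa=\lceil c\log_2T\rceil$, which is at most $n$ for large $n$. The learner with the batch hard-wired is a circuit $A$ that can be built in polynomial time.

If the conclusion failed, Theorem 1 would solve all but finitely many batches of the family in polynomial time with inverse-polynomial probability. Hard-wiring the exceptions contradicts the hypothesis. ∎

**Remark 1.** Theorem 1 requires that the family $P$ be exponentially hard to learn. Suppose one circuit $A$ of size $2^{o(\kappa)}$ learned every $P_u$. Take $\eta=1/2$, $m=3\kappa+1$, and the $2^m$ batches of trivial circuits with values $\pm1$. The algorithm $\mathcal B$ would receive the same input for all of them. Their solution sets are disjoint, so it could not solve each with probability $2^{-3\kappa}$.

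**Remark 2.** Any one-way function secure against polynomial-size circuits gives pseudorandom functions with polynomial security [12, 20]. The same proof then works for large $T$ with $\kappa\ge T^\xi$, for any fixed $\xi>0$. Under this weaker assumption, statement (a) of Theorem 2 implies that, for every $\zeta>0$, batches can be solved in time $2^{O(n^\zeta)}$ with probability $2^{-O(n^\zeta)}$.

## Appendix B: Proof of the characterization of prediction advantage

We use the following standard bound [21]. It holds because the squared loss on $[-1,1]$ is $1/8$-exp-concave.

**Lemma 3 (Exponential weights).** *Suppose $M$ experts predict a sequence of labels in $[-1,1]$, with predictions in $[-1,1]$. At each step, predict their weighted average, with weights proportional to $\exp(-\text{past squared loss}/8)$. The total squared loss exceeds that of the best expert by at most $8\ln M$.*

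**(a) ⇒ (b).** Let $Q$ read its test input as a tuple consisting of a batch, a key length $\kappa$, an index $\tau$ and a string $v\in\{0,1\}^\kappa$. It estimates the table, derives the key $u$, and outputs $P_u(v)$.

Each engineered data set defines a distribution of labeled tuples in which only $v$ varies. For a good shift and batch size $n\ge6$, the risk of $Q$ is at most $4\cdot2^{-n}<0.1$. By (a), one efficient classical learner has risk at most $1-1/\mathrm{poly}(n)$ on all these data sets with $\kappa\le n$. Corollary 1, applied to the family of all batches, gives (b).

**(b) ⇒ (c).** Let $S$ consist of the first $N$ examples, and let $h_S(x)$ be the mean prediction of $Q$ given $S$ and $x$. This is a quantum model in $(S,x)$. By convexity,
$$\mathbb E(h_S(x)-y)^2\le R_Q(N).$$

The classical learner chooses $\pi\in[t+1]$ uniformly. It inserts the test input at position $\pi$ among the $t$ remaining inputs, obtaining $x_1,\dots,x_{t+1}$. It forms the batch of circuits for $h_S(x_1),\dots,h_S(x_{t+1})$ with $\eta=1/t$.

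It then runs the guessing algorithm $M=\mathrm{poly}(n+N+t)$ times, so that some guess is a solution with probability at least $1-1/t$. The guesses, clipped to $[-1,1]$, serve as experts. The learner outputs the prediction of Lemma 3 at step $\pi$. This uses only labels at earlier positions, all of which it knows.

Together with the hidden test label, the $t+1$ examples are independent and identically distributed. The ordered examples and the guesses are jointly independent of $\pi$. The learner's risk is therefore the expected average loss of the exponential-weights predictor over all $t+1$ steps.

At each step, the loss of a solution exceeds that of $h_S$ by at most $4\eta$. The event that no guess is a solution contributes at most $4/t$. Hence
$$R_C(N+t)\le R_Q(N)+\frac8t+\frac{8\ln M}{t+1}.$$

**(c) ⇒ (a).** Take $t$ to be a polynomial large enough that the additional term is at most $0.1$. The classical risk is then at most $0.2$ whenever the quantum risk is at most $0.1$. ∎

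## Appendix C: Proof of the equivalences for fixed distributions

A data source may be indexed by a fixed-length tuple of integers, using a polynomially bounded pairing function. We write $\|\cdot\|_{\mathcal D}$ for the $L^2$ norm under $\mathcal D$, and clip all hypotheses to $[-1,1]$.

### 1. From learning to logarithmic advice: (i) ⇒ (ii)

A random training set has no short description, so Theorem 1 cannot be applied to it using a fixed data source. We first replace the input distribution by an explicit set of polynomial size.

Fix $f$ and $\mathcal D$, and write $\nu=n/\epsilon$. We may assume that $\nu$ is large, since finitely many cases can be hard-wired. It suffices to achieve error $30\epsilon$.

**Step 1: an explicit set of inputs.** For $u\in\{0,1\}^\ell$, let $x_u$ be the output of the sampler for $\mathcal D_n$ when its coins are $P_u(0),P_u(1),\dots$. Signs are read as bits, and arguments are reduced modulo $2^\ell$. Let $\mathcal D'$ be the distribution of $x_u$ for uniform $u$, and let $\mathcal D''=(\mathcal D_n+\mathcal D')/2$. Both are data sources indexed by $(n,\ell)$.

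By (i), $f$ has learners $A'$ and $A''$ on these sources. At error $\epsilon$, one polynomial $T(\nu)$ bounds their circuit sizes for all $\ell\le\nu$.

We claim that we can fix $\ell=O(\log\nu)$ so that every circuit $h$ of size at most $T$ satisfies
$$\|h-f\|_{\mathcal D'}^2\le6\epsilon\quad\Longrightarrow\quad\|h-f\|_{\mathcal D_n}^2\le30\epsilon.\tag{C1}$$

By averaging, fix the examples and coins of $A''$ to obtain a circuit $h''$ with squared error at most $\epsilon$ on $\mathcal D''$. Its squared error is at most $2\epsilon$ on each of $\mathcal D_n$ and $\mathcal D'$. The hypothesis of (C1) then gives
$$\|h-h''\|_{\mathcal D'}^2\le(\sqrt6+\sqrt2)^2\epsilon\le15\epsilon.$$

Consider the test that generates $x$ from oracle bits and accepts with probability $(h(x)-h''(x))^2/4$. Its size is bounded by a polynomial in $\nu$ that does not depend on $\ell\le\nu$. Choose $\ell=O(\log\nu)$ so that $2^{\delta\ell}$ exceeds both this size and $4/\epsilon$, and so that $2^\ell$ exceeds the number of sampler coins.

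Assumption 1 gives $\|h-h''\|_{\mathcal D_n}^2\le16\epsilon$. Therefore $\|h-f\|_{\mathcal D_n}^2\le(4+\sqrt2)^2\epsilon\le30\epsilon$, which proves (C1).

**Step 2: guessing the values.** Consider the batch of $m=2^\ell$ circuits for the values $f(x_u)$, with accuracy $\eta$. It can be computed in polynomial time from $(n,m,1/\eta)$ in unary.

Define a data source indexed by $(n,m,1/\eta,\kappa,s,i,j)$. It outputs these indices in unary, followed by a uniform $v\in\{0,1\}^\kappa$. Let $F$ be the mean output of the quantum procedure that estimates the table of this batch, derives the key for $\tau=(s,i,j)$, and evaluates $P$ at $v$. Set $F=0$ on malformed inputs. This defines one quantum model and one data source, so (i) supplies a learner for them with error $1/10$.

Now take $\ell$ from Step 1 and $\eta=1/(2T\nu)$. The batch has size between $\nu$ and $\mathrm{poly}(\nu)$. Let $T_1=\mathrm{poly}(\nu)$ bound both the batch size plus $\nu$ and the circuit size of this learner, with $\tau$ as an input, for all $\kappa\le\nu$.

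For a good shift, each label of $F$ equals $P_{u_\tau}(v)$ except with probability $2^{-\nu}$. On the exact engineered data set, the learner therefore has risk at most
$$1/10+O(T_12^{-\nu})\le1/2.$$
Apply Theorem 1 with $\kappa=\lceil c\log_2T_1\rceil\le\nu$. In time $\mathrm{poly}(\nu)$, with probability $1/\mathrm{poly}(\nu)$, we obtain numbers $b_u\in[-1,1]$ satisfying $|b_u-f(x_u)|\le\eta$ for all $u$. If extraction aborts, set all $b_u=0$.

**Step 3: training without quantum data.** Generate examples $(x_u,y)$ with $u$ uniform and $y\in\{\pm1\}$ of mean $b_u$. Hard-wire these examples and random coins into $A'$, obtaining a circuit $h$ of size at most $T$.

If Step 2 succeeded, the training set is within total variation distance $T\eta/2$ of a true one. Hence
$$\mathbb E\|h-f\|_{\mathcal D'}^2\le\epsilon+2T\eta\le2\epsilon.$$
By Markov's inequality, the squared error is at most $4\epsilon$ with probability at least $1/2$.

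We have built an efficient algorithm $E$, using no data, that outputs such a circuit with probability $1/\mathrm{poly}(\nu)$.

**Step 4: fixing the coins.** Consider a circuit that runs $E$ and compares its output with a hard-wired table of the values $f(x_u)$, accurate to $\epsilon/4$. It accepts if the mean squared difference is at most $5\epsilon$. It has size $\mathrm{poly}(\nu)$. It accepts whenever $\|h-f\|_{\mathcal D'}^2\le4\epsilon$, and acceptance implies $\|h-f\|_{\mathcal D'}^2\le6\epsilon$.

This circuit accepts random coins with probability $1/\mathrm{poly}(\nu)$. By Assumption 1 with a sufficiently large key length $O(\log\nu)$, it accepts the coins $P_\alpha(0),P_\alpha(1),\dots$ for some key $\alpha$.

Let $H_\alpha$ run $E$ on these coins and evaluate the resulting circuit. By (C1), its squared error on $\mathcal D_n$ is at most $30\epsilon$. ∎

### 2. From advice to few examples: (ii) ⇒ (iii) ⇒ (i)

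Use the $M=\mathrm{poly}(n/\epsilon)$ functions $H_\alpha$ as experts in Lemma 3. Given $t$ examples, predict after processing a uniformly random number of them between $0$ and $t$. Since
$$\mathbb E(h-y)^2=\mathbb E(h-f)^2+\mathbb E(f-y)^2,$$
the squared error is at most $\epsilon+8\ln M/(t+1)$. Taking $t=O(\log(n/\epsilon)/\epsilon)$ and rescaling $\epsilon$ proves (iii). Statement (i) follows immediately. ∎

### 3. From advice to a classical kernel: (ii) ⇒ (iv)

The mean of a sufficiently accurate estimator for $k^{\mathrm Q}(x,x')$ is a quantum model within $\lambda/4$ of the kernel. Apply (ii) with error $\lambda^2/16$ to the source that outputs two independent samples of $\mathcal D_n$ and the parameter $1/\lambda$. We obtain $M=\mathrm{poly}(n/\lambda)$ functions $H_\alpha(x,x')$. One of them, with index $\alpha_0$, is within $\lambda/2$ of $k^{\mathrm Q}$ in $L^2(\mathcal D_n\times\mathcal D_n)$.

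Let $K_\alpha$ be the integral operator of $H_\alpha$. The operator norm is at most the Hilbert–Schmidt norm, so $\|K_{\alpha_0}-K_{\mathrm Q}\|_\infty\le\lambda/2$.

Let $r$ specify a uniform $\alpha$ and a sample $x'\sim\mathcal D_n$, and set $\phi(x,r)=H_\alpha(x,x')$. This defines a classical kernel that needs neither advice nor labels. Its operator is
$$K_{\mathrm C}=\frac1M\sum_\alpha K_\alpha K_\alpha^\dagger .$$
For every unit vector $\psi$,
$$\langle\psi,K_{\mathrm Q}\psi\rangle\le\|K_{\alpha_0}^\dagger\psi\|+\frac\lambda2\le\frac{\|K_{\alpha_0}^\dagger\psi\|^2}{2\lambda}+\lambda\le\frac{M}{2\lambda}\langle\psi,K_{\mathrm C}\psi\rangle+\lambda .$$
The middle step uses $t\le t^2/(2\lambda)+\lambda/2$. Thus $g_\lambda^2\le M/(2\lambda)$. ∎

### 4. From a classical kernel to learning: (iv) ⇒ (i)

For a quantum model $f$, the function $f(x)f(x')$ is a quantum kernel. By (iv), there is a classical kernel with
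$$|f\rangle\langle f|\preceq S:=g^2K_{\mathrm C}+\lambda I,\qquad 1\le g\le\mathrm{poly}(n/\lambda).$$
Equivalently, $\langle f,S^{-1}f\rangle\le1$.

Write $K_{\mathrm C}=\Phi\Phi^\dagger$, where $(\Phi w)(x)=\mathbb E_r[w(r)\phi(x,r)]$. Set $\psi=S^{-1}f$, $w=g^2\Phi^\dagger\psi$ and $e=\lambda\psi$. Then
$$f=\Phi w+e,\qquad \frac{\|w\|^2}{g^2}+\frac{\|e\|^2}{\lambda}=\langle\psi,S\psi\rangle\le1.$$

We finish with random features and a standard gradient update [22]. Draw $r_1,\dots,r_d$ with $d=\lceil g^2/\lambda\rceil$, and define
$$\varphi(x)=d^{-1/2}(\phi(x,r_l))_{l\le d},\qquad\theta^*=d^{-1/2}(w(r_l))_{l\le d}.$$
Then $\|\varphi(x)\|\le1$ and $\mathbb E\|\theta^*\|^2\le g^2$. Separating bias and variance gives
$$\mathbb E(\theta^*\cdot\varphi-f)^2\le\lambda+g^2/d\le2\lambda.$$

Starting from $\theta_1=0$, let $h_t$ be $\theta_t\cdot\varphi$ clipped to $[-1,1]$, and update
$$\theta_{t+1}=\theta_t-\lambda\,(h_t(x_t)-y_t)\,\varphi(x_t).$$
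Because $f\in[-1,1]$, we have $(h_t-f)(\theta_t\cdot\varphi-f)\ge(h_t-f)^2$. It follows that
$$2(h_t-f)(\theta_t-\theta^*)\cdot\varphi\ge(h_t-f)^2-(\theta^*\cdot\varphi-f)^2.$$
Expanding the update and using $\mathbb E[y_t\mid x_t]=f(x_t)$ gives
$$\mathbb E\|\theta_{t+1}-\theta^*\|^2\le\mathbb E\|\theta_t-\theta^*\|^2-\lambda\,\mathbb E(h_t-f)^2+6\lambda^2.$$
Sum over $N=\lceil g^2/\lambda^2\rceil$ steps. A uniformly chosen $h_t$ has expected squared error at most $7\lambda$. Taking $\lambda=\epsilon/7$ proves (i) and completes the proof of Theorem 3. ∎

## Appendix D: Proofs for worst-case prediction

### 1. The unconditional collapse

Encode circuits so that descriptions can be padded and every string describes a circuit. A *simulator for length $n$* is a Boolean circuit that estimates $\langle z\rangle$ to within $1/10$ for all $z\in\{0,1\}^n$.

A simulator for a suitable length $\mathrm{poly}(n/\eta)$ gives accuracy $\eta$ on length $n$. To see this, take thresholds on a grid of spacing $\eta/3$. For each threshold, form a circuit that repeats $z$ and compares the sample mean with the threshold. With enough repetitions, its value is at least $0.9$ if $\langle z\rangle$ exceeds the threshold by $\eta/3$, and at most $-0.9$ if $\langle z\rangle$ falls short by $\eta/3$. Output the largest threshold with a positive simulated value, or $-1$ if there is none.

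It therefore suffices to produce a simulator for each large length $n$ with inverse-polynomial probability.

**Step 1: a training set that a quantum computer can check.** By hypothesis, the model $z\mapsto\langle z\rangle$ is in BPP/samp with some source $\mathcal D$. Take the median of $O(n)$ independent runs of its machine and apply a union bound. Then $N=\mathrm{poly}(n)$ labeled examples and random coins determine a simulator for length $n$ with probability at least $0.99$.

Choose $n'=\mathrm{poly}(n)$ so that a simulator for length $n'$ gives accuracy $1/(100N)$ on length $n$. Let $L$ be the number of examples used at length $n'$.

Let a random string $w$ specify these $L$ inputs $x_i$, the remaining coins, and independent uniform thresholds $t_i\in[-1,1]$. Any labeling $a\in\{\pm1\}^L$ then determines an estimator $h_{w,a}$ on length $n$, with values in $[-1,1]$. The labeling $a_i=\mathrm{sign}(\langle x_i\rangle-t_i)$ has the distribution of true labels.

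Define a quantum procedure $G(w)$ as follows.

1. Estimate each $\langle x_i\rangle$ to within $1/(200L)$, and compare with $t_i$ to obtain a labeling $a$.
2. Draw $N$ fresh inputs from $\mathcal D_n$, and estimate their values to within $1/(100N)$.
3. Output $a$ if $h_{w,a}$ is within $2/(100N)$ of all these estimates. Otherwise output $\bot$.

Use enough repetitions that all estimates meet their accuracy with probability at least $0.99$. Put
$$\sigma(w)=\max_{a\ne\bot}\Pr[G(w)=a].$$
When $\sigma(w)>1/2$, let $a(w)$ denote the unique maximizer.

With probability at least $0.98$ over $w$, the true labeling gives a simulator and every $t_i$ is more than $1/(200L)$ away from $\langle x_i\rangle$. For these $w$ we have $\sigma(w)\ge0.99$.

Conversely, suppose $\sigma(w)\ge0.6$. With probability at least $0.59$, the estimator $h_{w,a(w)}$ is within $3/(100N)$ of the truth on all of $N$ fresh inputs. On such inputs, labels drawn with means given by this estimator are jointly within total variation distance $0.015$ of true labels. Using these labels yields a simulator for length $n$ with probability at least
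$$0.59-0.015-0.01>1/2.$$
It remains to find a pair $(w,a(w))$ with $\sigma(w)\ge0.6$ classically, with inverse-polynomial probability.

**Step 2: a model that recognizes prefixes.** For $0\le l\le L+1$, let $\theta_l=0.9-0.3\,l/(L+1)$. Call a pair $(w,b)$ with $|b|=l\le L$ *live* if $\sigma(w)\ge\theta_{l+1}$ and $b$ is a prefix of $a(w)$. We refer to $l$ as its level.

For $1\le l\le L$, let $F(w,b)$ be the mean output of the following procedure. Run $G(w)$ polynomially many times. Output $+1$ if some labeling beginning with $b$ has frequency at least $(\theta_l+\theta_{l+1})/2$, and output $-1$ otherwise.

By Hoeffding's inequality and a union bound over labelings, we can ensure the following, each with error probability at most $2^{-n}$.

- If $(w,b)$ is not live, the output is $-1$.
- If $\sigma(w)\ge\theta_l$ and $b$ is a prefix of $a(w)$, the output is $+1$.

Pad the inputs so that each pair $(n,l)$ has its own input length, polynomial in $n$. By hypothesis, $F$ is in BPP/samp. Let $N_F=\mathrm{poly}(n)$ bound its number of examples at every level.

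**Step 3: removing the labels.** Call level $l$ *exposed* if a training input at that level is live with probability at least $1/(20N_F)$.

At an unexposed level, all training labels equal $-1$ with probability at least $0.9$. Supplying the label $-1$ everywhere therefore lets the machine estimate $F$ on each input with probability at least $2/3-0.1>1/2$. Taking medians, we can estimate $F$ at that level with exponentially small failure probability and no quantum data.

Guess the largest exposed level $l^*$, with $l^*=0$ if there is none. If $l^*>0$, draw one training input at that level. It is live with probability at least $1/(20N_F)$. If $l^*=0$, take a random $w$ and the empty prefix. This pair is live with probability at least $0.98$.

Suppose we hold a live pair $(w,b)$ at level $l$, where $l^*\le l<L$. Then $\sigma(w)\ge\theta_{l+1}$. At level $l+1$, the value of $F$ is therefore close to $+1$ on the correct one-symbol extension of $b$, and close to $-1$ on the other. That level is unexposed, so we can identify the correct extension classically. The extended pair is again live.

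Continuing to level $L$ gives $(w,a(w))$ with $\sigma(w)\ge\theta_{L+1}=0.6$. The overall success probability is $\Omega(1/(LN_F))$. This proves Theorem 4(a). ∎

### 2. Removing the advice

If BQP = BPP, then BQP ⊆ BPP/samp because a machine may ignore its data.

For the converse, let $\mathcal L\in\mathrm{BQP}$. Let $\mathcal L'$ consist of pairs $(x,w)$ such that $x\in\mathcal L$ and $w$ is a collision of $\mathrm{Hash}_\kappa$, for some $\kappa\le n=|x|$. Pad so that each pair $(n,\kappa)$ has its own input length, polynomial in $n$. Then $\mathcal L'\in\mathrm{BQP}\subseteq\mathrm{BPP/samp}$. One polynomial in $n$ bounds the time needed to sample its training inputs for all $\kappa\le n$.

Set $\kappa=\lceil C\log_2n\rceil$ for a large constant $C$. Suppose that, for infinitely many $n$, the training inputs contain a collision with probability at least $0.01$. On input $1^\kappa$, a uniform algorithm could choose $n\le2^{\kappa/C}$ at random and run the sampler. This takes time $2^{O(\kappa/C)}$ and finds a collision with probability at least $0.01\cdot2^{-\kappa/C}$ for infinitely many $\kappa$. For large $C$, this contradicts Assumption 2.

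Hence, for all large $n$, every training label is negative with probability at least $0.99$. To decide $x$, find a collision $w$ by exhaustive search in time $2^{O(\kappa)}=\mathrm{poly}(n)$. Sample the training inputs, label them all negatively, and run the BPP/samp machine on $(x,w)$. The answer is correct with probability at least $2/3-0.01$. Repetition shows that $\mathcal L\in\mathrm{BPP}$, which proves Theorem 4(b). ∎
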